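\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\coll}{\mathcal{T}}
\newcommand{\defeq}{\mathrel{\stackrel{\textnormal{\tiny def}}{=}}}
\newcommand{\lrec}[1]{\widehat{\rho}_\ast(\boldsymbol{T},#1)}
\newcommand{\urec}[1]{\widehat{\rho}^\ast(\boldsymbol{T},#1)}
\newcommand{\lprec}{\widehat{\pi}_\ast(T,\boldsymbol{G})}

\title{Generating in the Limit with Fixed Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

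\begin{document}
\maketitle

\begin{abstract}
In language generation in the limit, a learner sees strings from an unknown target language and has to produce new ones. Strauss, Butoi, and Cotterell showed that a learner that hallucinates at a vanishing rate can reach precision one and recall $\max(1-\beta,\alpha/3)$, where $\alpha$ and $\beta$ are the lower and upper density of the revealed strings in the target. Their proof extends the pods algorithm of Kleinberg and Wei. We give a self-contained proof of about one page. Each candidate language receives a cutoff before the game starts, and it may veto only strings above that cutoff. Few languages can then interfere with a given prefix of the target, and each of them is refuted at most once. This observation replaces the pods, as well as the waiting and backtracking of the simplest earlier density argument. The proof gives the stronger recall bound $\max(1-\beta,1/2)$, which is optimal as a function of $\beta$. The known guarantees for eventually valid learners and for relaxed novelty follow in a few more lines.
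\end{abstract}

\section{Introduction}

The study of learning from positive examples goes back to \citet{gold1967} and \citet{angluin1980}. An adversary picks a target $T$ from a countable collection of languages and lists its strings, and the learner tries to name $T$. For many collections this cannot be done. \citet{km2024} showed that a weaker goal is always within reach: the learner can eventually produce only unseen strings of $T$.

Such a learner may cover very little of the target. \citet{kw2025} measured coverage by the lower density of the outputs in $T$, and later proved that density $\alpha/2$ is achievable when the revealed strings have lower density $\alpha$ \citep{kw2026}. \citet{strauss2026} read density as recall and allowed infinitely many hallucinations, subject to precision one. Their main theorem gives a novel generator with recall $\max(1-\beta,\alpha/3)$, where $\beta$ is the upper density of the revealed strings. Rare errors have also been studied in the presence of a verifier \citep{li2026}, under deadlines \citep{ganju2026}, and for uncountable collections \citep{panigrahi2026}.

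The difficulty of that theorem lies in the term $\alpha/3$. Its proof takes over the identified intersections, aggressive sets, and pods of \citet{kw2026}, extends their analysis to batches, and then adapts it to exploration. The simplest density argument we know of is due to \citet{cai2026}. It needs no pods, but it maintains a chain of critical languages and a scope that grows after exponential waiting times and shrinks by backtracking. For partial enumeration, it is run on the closure of the collection under finite intersections.

We show that this bookkeeping can be replaced by one sequence of numbers, fixed in advance. Our contributions are as follows (see Table~\ref{tab:bounds}). First, we prove the theorem of \citet{strauss2026} from the definitions, with a generator that looks only at the sets of revealed and generated strings. The whole proof consists of Lemmas~\ref{lem:cutoff} and~\ref{lem:safe} and the proof of Theorem~\ref{thm:main}. Second, this proof raises $\alpha/3$ to $1/2$. For instance, when $\alpha=0$ and $\beta=1$, the guarantee improves from $0$ to $1/2$. Third, the same two lemmas give short proofs of the other entries of the table.

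\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{Perfect tail precision} & \textbf{Relaxed tail precision}\\
\midrule
\textbf{Novelty} & $\alpha/2$ (Theorem~\ref{thm:batched}) & $\boldsymbol{\max(1-\beta,1/2)}$ (Theorem~\ref{thm:main})\\
\textbf{$\boldsymbol{\gamma}$-novelty, $\boldsymbol{\gamma<1}$} & $\alpha$ (Theorem~\ref{thm:gamma}) & $1$ (Theorem~\ref{thm:gamma})\\
\bottomrule
\end{tabular}
\caption{Recall guarantees proved in this paper, all with precision one. The bold bound is new and improves on $\max(1-\beta,\alpha/3)$. The bound $\alpha/2$ is due to \citet{kw2026}, and the second row is due to \citet{strauss2026}.}
\label{tab:bounds}
\end{table}

\section{Approximate language learning}

\subsection{Preliminaries}

We work in the setting of \citet[\S4]{strauss2026}. There, one enumeration of all strings is fixed, and every language is measured in the order it induces. We use this enumeration to identify the \defn{strings} with $\N=\{1,2,\ldots\}$, so that a \defn{language} is a subset of $\N$. An \defn{exhaustion} $\boldsymbol{X}$ of a language $X$ is a chain $\emptyset=X_0\subseteq X_1\subseteq\cdots$ of finite sets with union $X$. It is \defn{$k$-step} if every increment $\Delta X_t\defeq X_t\setminus X_{t-1}$ has at most $k$ elements, and \defn{single-step} if this holds with $k=1$. For the infinite target $T$, the set $T_n$ always denotes its $n$ smallest elements.

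\subsection{Precision and recall}

\paragraph{Precision.} The \defn{precision} of an exhaustion $\boldsymbol{G}$ of an infinite guess language $G$ is
\begin{equation}
\lprec\defeq\liminf_{t\to\infty}\frac{|G_t\cap T|}{|G_t|}.
\end{equation}

\paragraph{Recall.} The \defn{lower recall}, or simply recall, and the \defn{upper recall} of a language $X$ are\footnote{\citet{strauss2026} introduce precision and recall as suprema, over exhaustions of $T$ and of $X$ respectively, in which that language is replaced by the current stage of its exhaustion. The values agree with ours. A stage is a subset of the language, so it cannot give a larger numerator, and the stages $T_t\cup(T\cap G_t)$ and $X_n\cup(X\cap T_n)$ give equality.}
\begin{equation}
\lrec{X}\defeq\liminf_{n\to\infty}\frac{|X\cap T_n|}{n},
\qquad
\urec{X}\defeq\limsup_{n\to\infty}\frac{|X\cap T_n|}{n}.
\end{equation}

\paragraph{Tail precision.} A single-step exhaustion $\boldsymbol{G}$ has \defn{perfect tail precision} if $\Delta G_t\subseteq T$ for all large $t$. This property is also called eventual validity, and it implies precision one.

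\section{Generation in the limit}

Let $\coll=\{L_1,L_2,\ldots\}$ be a countable collection of infinite languages, listed with repetitions if it is finite. The adversary selects a target $T=L_z$ and an exhaustion $\boldsymbol{A}$ of an infinite language $A\subseteq T$. In round $t$, a \defn{generator} maps the pair $(A_t,G_{t-1})$ to the strings that it adds to $G_{t-1}$ to form $G_t$. The generator may depend on $\coll$, and, as in the results we reprove, it need not be computable. Each generator we construct adds exactly one new string per round, so it can read off $t=|G_{t-1}|+1$ from its input. Throughout, $\alpha,\beta\in[0,1]$ are any numbers with
\begin{equation}
\lrec{A}\ge\alpha,\qquad\urec{A}\le\beta.
\end{equation}
The generator knows none of $z$, $\alpha$, and $\beta$.

\begin{definition}[Novelty]
A string is \defn{unused} in round $t$ if it lies outside $A_t\cup G_{t-1}$. A generator is \defn{novel} if it outputs only unused strings. It is \defn{$\gamma$-novel} if, for every $t$, at least $\gamma|G_t|$ strings of $G_t$ were unused in the round that produced them.
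\end{definition}

The result we set out to prove is the following.

\begin{theorem}[{\citealp[Thm.~4.8]{strauss2026}}]\label{thm:source}
For every countable collection $\coll$, there is a novel single-step generator that, for every $T\in\coll$ and every single-step adversarial exhaustion $\boldsymbol{A}$, achieves
\begin{equation}
\lprec=1,\qquad\lrec{G}\ge\max\Bigl(1-\beta,\frac{\alpha}{3}\Bigr).
\end{equation}
\end{theorem}

\citeauthor{strauss2026} state this guarantee for their pods-based algorithm, and we obtain it with a different generator. Their algorithm confines all but finitely many hallucinations to a prescribed sparse set of rounds. Ours does so too.

\begin{definition}[Exploration set]
An \defn{exploration set} is an infinite set $R\subseteq\N$ whose counting function $r(t)\defeq|R\cap\{1,\ldots,t\}|$ satisfies $r(t)/t\to0$.\footnote{\citet{strauss2026} also exclude $1$ and consecutive integers from $R$. We need neither restriction.}
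\end{definition}

\section{Generating with fixed cutoffs}

We keep the template of \citet{strauss2026}, in which safe rounds are mixed with rare exploration rounds, and we supply a new safe rule. In this rule, every language that is consistent with the data may veto the strings it does not contain, apart from finitely many small ones. The exemption costs only finitely many errors. We let it grow so fast with the index that only about $\sqrt n$ languages have any say over $T_n$.

\begin{definition}[Cutoffs and vetoes]
The \defn{cutoff} of $i\in\N$ is
\begin{equation}
c_i\defeq\max_{j\le i}\ \bigl(\text{the $i^2$-th smallest element of }L_j\bigr).
\end{equation}
In round $t$, the language $L_i$ is \defn{consistent} if $A_t\subseteq L_i$. It \defn{vetoes} a string $x$ if it is consistent, $x\notin L_i$, and $x>c_i$.
\end{definition}

\begin{definition}[Safe string]\label{def:safe}
In round $t$, take the largest $d\in\{0,\ldots,t\}$ for which some unused string is vetoed by none of $L_1,\ldots,L_d$. The \defn{safe string} $s_t$ is the smallest such string. A round is \defn{safe} if its output is $s_t$.
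\end{definition}

The safe string exists because $d=0$ always qualifies.

\begin{lemma}\label{lem:cutoff}
If $c_i<x$ for some $x\in T_n$, then $i<z+\sqrt n$.
\end{lemma}
\begin{proof}
We may assume $i\ge z$. Then $T=L_z$ has at least $i^2$ elements that are at most $c_i$, and hence smaller than $x$. As $x\in T_n$, this gives $i^2<n$.
\end{proof}

\begin{lemma}\label{lem:safe}
For any adversarial exhaustion, and whatever the generator outputs in the rounds that are not safe:
\begin{enumerate}
\item[(i)] if $x$ is unused in round $t$ and no language vetoes it in that round, then $s_t\le x$;
\item[(ii)] the number $b$ of safe rounds whose output lies outside $T$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Such an $x$ is a candidate in Definition~\ref{def:safe} for every value of $d$.

(ii) A language that does not contain $A$ is eventually inconsistent. So for all large $t\ge z$, every consistent language among $L_1,\ldots,L_z$ contains $A$. The infinite set $A$ has an unused element, and none of $L_1,\ldots,L_z$ vetoes it. Hence $d\ge z$, so $L_z=T$ does not veto $s_t$. Since $T$ is consistent, this means $s_t\in T$ or $s_t\le c_z$. Safe rounds have distinct outputs, so at most $c_z$ of them have $s_t\le c_z$.
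\end{proof}

\subsection{Generation with novelty (\texorpdfstring{$\gamma=1$}{gamma = 1})}

Fix an exploration set $R$, and let $u_t$ be the smallest unused string in round $t$. As $u_t$ is a positive integer, it has a cutoff $c_{u_t}$. In round $t$, our generator outputs
\begin{equation}\label{eq:generator}
\begin{cases}
u_t & \text{if } t\in R\text{ and }c_{u_t}<s_t\quad(\text{an \defn{exploration round}}),\\
s_t & \text{otherwise.}
\end{cases}
\end{equation}
Both strings are unused, so the generator is novel and $|G_t|=t$. Because $\alpha/3<1/2$, the next theorem contains Theorem~\ref{thm:source}.

\begin{theorem}\label{thm:main}
For every countable collection $\coll$, every $T\in\coll$, and every single-step adversarial exhaustion $\boldsymbol{A}$, the generator~\eqref{eq:generator} achieves
\begin{equation}
\lprec=1,\qquad\lrec{G}\ge\max\Bigl(1-\beta,\frac12\Bigr).
\end{equation}
\end{theorem}

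\begin{proof}
\textbf{Precision.} Every round outside $R$ is safe. By Lemma~\ref{lem:safe}(ii), $|G_t\setminus T|\le r(t)+b=o(t)$.

\medskip\noindent
\textbf{The $1-\beta$ bound.} Suppose that some string lies outside $A\cup G$, and let $u$ be the smallest one. Then $u_t=u$ for all large $t$, and these rounds are safe because $u\notin G$. Their outputs are distinct, so $s_t>c_u$ for all large $t$. But then every large $t\in R$ is an exploration round and outputs $u$, a contradiction. Therefore $T\setminus G\subseteq A$. It follows that $|G\cap T_n|\ge n-|A\cap T_n|$, and so $\lrec{G}\ge1-\beta$.

\medskip\noindent
\textbf{The $1/2$ bound.} Fix $n$. We have just seen that every $x\in T_n\setminus G$ is revealed. At most one such $x$ lies in $A_1$. Charge each of the others to the round $t\ge1$ with $\Delta A_{t+1}=\{x\}$. No round is charged twice, and $x$ is unused in the round to which it is charged. We count the charged rounds in three cases. In the last two, Lemma~\ref{lem:safe}(i) gives $s_t\le x$.

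\smallskip\noindent
\textbf{Case 1.} \emph{Some $L_i$ vetoes $x$ in round $t$.} Then $c_i<x$, so $i<z+\sqrt n$ by Lemma~\ref{lem:cutoff}. Moreover, $A_t\subseteq L_i$ and $x\in A_{t+1}\setminus L_i$, so $t$ is the last round in which $L_i$ is consistent. Thus $i$ determines $t$, and there are at most $z+\sqrt n$ such rounds.

\smallskip\noindent
\textbf{Case 2.} \emph{No language vetoes $x$, and $t$ is an exploration round.} Then $c_{u_t}<s_t\le x$, so the output satisfies $u_t<z+\sqrt n$ by Lemma~\ref{lem:cutoff}. Outputs are distinct, so there are at most $z+\sqrt n$ such rounds.

\smallskip\noindent
\textbf{Case 3.} \emph{No language vetoes $x$, and $t$ is a safe round.} The output is $s_t\le x$, so it lies either in $G\cap T_n$ or outside $T$. There are at most $|G\cap T_n|+b$ such rounds.

\smallskip\noindent
Adding up, we obtain
\begin{equation}
n-|G\cap T_n|=|T_n\setminus G|\le1+2(z+\sqrt n)+|G\cap T_n|+b.
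\end{equation}
Neither $z$ nor $b$ depends on $n$. Hence $|G\cap T_n|\ge n/2-\sqrt n-O(1)$, and $\lrec{G}\ge1/2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:source}. Nothing below is needed for it. The following example, on a collection from \citet[Ex.~3.9]{cai2026}, shows what the cutoffs do.

\begin{example}
Let $L_i=\{1,\ldots,i\}\cup\{x:x\ge2^i\}$ and $T=L_1=\N$. Suppose the adversary reveals $t$ in round $t$ and every round is safe. If all cutoffs were $0$, then $L_t$ would force $s_t=2^t$, and the recall would be $0$. With our cutoffs, $c_i\ge2^i$ for all $i\ge2$. No string is ever vetoed, and $s_t=t+1$.
\end{example}

No guarantee that depends on $\beta$ alone can improve on Theorem~\ref{thm:main}, even if precision is ignored.

\begin{proposition}\label{prop:tight}
Let $\beta\in(0,1]$. For every target $T$ and every novel single-step generator, there is a single-step adversarial exhaustion with $\urec{A}\le\beta$ and $\lrec{G}\le\max(1-\beta,1/2)$.
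\end{proposition}

We prove this in Appendix~\ref{app:tight}.

\paragraph{Relation to \citet{cai2026} and earlier work.}
Several ingredients of our proof are known. Intersecting consistent languages in order, for as long as there is something left to output, is the approach of \citet{cp2025} and of \citet[Thm.~2.1]{kw2026}. Sparse exploration and the resulting bound $1-\beta$ come from \citet{strauss2026}, and they also appear in \citet{li2026}. Charging a stolen string to the preceding output, as in Case~3, is used by \citet{kw2026} and \citet{cai2026}. The latter isolate the strings that escape this charge, which they call switch losses, and they point out that it suffices to have $o(n)$ of them in a prefix of length $n$.

The new ingredient is the way these exceptions are bounded. Both earlier arguments pay for an exception with strings that were reserved or output when the algorithm last held the guess to which it falls back. They must therefore control how a guess moves over time, and they need a lemma that traces this history (\citealp[Lem.~3.6]{kw2026}; \citealp[Lem.~3.14]{cai2026}). In our rule, whether $L_i$ has a say over $x$ is settled by the fixed inequality $x>c_i$. There is no guess to maintain, and that lemma is replaced by Case~1. This case is the elementary count from mistake-bound learning that a hypothesis is eliminated only once \citep[cf.][]{littlestone1988}. Partial enumeration needs no separate treatment, and the same cutoffs handle exploration in Case~2.

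\subsection{Generation with perfect tail precision}

Without exploration, the same count proves the density theorem on which the original proof of Theorem~\ref{thm:source} rests. The case $k=1$ below is due to \citet{kw2026}, and the case $k\ge2$ is due to \citet{strauss2026}.

\begin{theorem}\label{thm:batched}
The generator that outputs $s_t$ in every round is novel and has perfect tail precision. Against every $k$-step adversarial exhaustion, it achieves $\lrec{G}\ge\alpha/(k+1)$.
\end{theorem}
\begin{proof}
Safe strings are unused, and Lemma~\ref{lem:safe}(ii) gives perfect tail precision. At most $k$ strings of $(A\setminus G)\cap T_n$ lie in $A_1$. Charge each other string $x$ of this set to the round $t$ with $x\in\Delta A_{t+1}$. A round receives at most $k$ charges, and each charged round falls under Case~1 or Case~3 above. Hence
\begin{equation}
|(A\setminus G)\cap T_n|\le k\bigl(1+z+\sqrt n+|G\cap T_n|+b\bigr).
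\end{equation}
It follows that $|A\cap T_n|\le(k+1)|G\cap T_n|+O(\sqrt n)$. Divide by $n$ and take lower limits.
\end{proof}

\subsection{Generation with \texorpdfstring{$\gamma$}{gamma}-novelty for \texorpdfstring{$\gamma\in[0,1)$}{gamma in [0,1)}}

The constructions of \citet{strauss2026} for $\gamma<1$ use the pods algorithm only as a source of novel, eventually valid strings. The safe string can take its place.

\begin{theorem}[\citealp{strauss2026}]\label{thm:gamma}
Let $\coll$ be countable and $\gamma\in[0,1)$. There are $\gamma$-novel single-step generators that achieve, for every $T\in\coll$ and every adversarial exhaustion,
\begin{enumerate}
\item[(i)] $\lprec=1$ and $\lrec{G}=1$;
\item[(ii)] perfect tail precision and $\lrec{G}\ge\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an integer $M\ge1/(1-\gamma)$ and let $R=\{M,2M,4M,8M,\ldots\}$. Both generators output $s_t$ when $t\notin R$, and some string outside $G_{t-1}$ when $t\in R$. They are $\gamma$-novel because $|G_t|=t$ and $r(t)\le t/M\le(1-\gamma)t$.

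(i) For $t\in R$, output the smallest string outside $G_{t-1}$. Since $R$ is infinite, $G=\N$ and the recall is one. By Lemma~\ref{lem:safe}(ii), $|G_t\setminus T|\le r(t)+b=o(t)$.

(ii) For $t\in R$, output the smallest string of $A_t\setminus G_{t-1}$, or $s_t$ if this set is empty. Then $|G\setminus T|=b$ is finite. Once a string $x$ is revealed, each round in $R$ outputs a new string that is at most $x$, until $x$ has been generated. Hence $A\subseteq G$.
\end{proof}

\section{Conclusion}

We proved the precision and recall guarantee of \citet{strauss2026} by fixing a cutoff for each candidate language and counting the missed strings in three cases. The argument uses no earlier generation theorem. It shows that a novel generator with precision one can always recall half of the target, however the revealed strings are distributed in it. The bound $\max(1-\beta,1/2)$ is the best possible in terms of $\beta$. We have not determined the best bound in terms of $\alpha$ and $\beta$ together.

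\appendix

\section{Upper recall bound}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Put $\delta\defeq\min(\beta,1/2)$ and write $T=\{y_1<y_2<\cdots\}$. In round $t$, the adversary reveals $y_{a_t}$, where $a_t$ is the least integer $a\ge t/\delta$ with $y_a\notin A_{t-1}\cup G_{t-1}$.

\paragraph{Recall of the adversary.} The set $A$ is infinite. Since $a_t\ge t/\delta$, we have $|A\cap T_n|\le\delta n$ for all $n$. Hence $\urec{A}\le\beta$.

\paragraph{Recall of the generator.} A revealed string has not been generated before, and novelty forbids generating it later. So $A\cap G=\emptyset$. By the choice of $a_t$,
\begin{equation}\label{eq:filled}
y_a\in A_t\cup G_{t-1}\qquad\text{for all integers }a\in[t/\delta,a_t].
\end{equation}
In particular, $a_{t+1}>a_t$. Thus $T_{a_t}$ contains $t$ revealed strings, and
\begin{equation}\label{eq:missed}
\frac{|G\cap T_{a_t}|}{a_t}\le1-\frac{t}{a_t}.
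\end{equation}

We claim that $a_t\le t/\delta+O(1)$ along an infinite set of rounds. This is clear if $a_t<(t+1)/\delta$ infinitely often. Otherwise, there is a $t_0$ with $a_t\ge(t+1)/\delta$ for all $t\ge t_0$. From then on, consecutive intervals in~\eqref{eq:filled} overlap, so $A_t\cup G_{t-1}$ contains $y_a$ for every integer $a\in[t_0/\delta,a_t]$. This set has fewer than $2t$ elements. Therefore $a_t\le2t+t_0/\delta\le t/\delta+t_0/\delta$, which proves the claim.

Along these rounds, the right-hand side of~\eqref{eq:missed} tends to $1-\delta$. We conclude that $\lrec{G}\le1-\delta=\max(1-\beta,1/2)$.
\end{proof}

\end{document}
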